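\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,dsfont,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Jol}{J_{\mathsf{ol}}}
\newcommand{\Jtd}{J_{\mathsf{TDMA}}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\title{Random Access for Timely Status Update on Conflict Graphs: The Worst-Case Price of Locality under Stationary Arrivals Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status update over $N$ links that interfere according to an arbitrary conflict graph and have one-packet buffers, independent stationary arrivals and i.i.d.\ erasures. A protocol is local if information travels a bounded number of hops per slot. We prove that the worst-case ratio between the best local and the best centralized long-run average Age of Information (AoI) is exactly $3$, and exactly $2$ with reliable channels. The main step is a converse. We construct bounded-degree graphs on which a central scheduler gains nearly the full factor over blind time division, while no local protocol gains more than an arbitrarily small fraction. This holds even with feedback, unlimited preprocessing, and unlimited messages over a small multiple of $\log N$ hops per slot. The converse is matched by a carrier-sensing protocol, Cyclic Glauber Access (CGA), which is within a factor $1+\varepsilon$ of the best open-loop schedule on every conflict graph. With always-fresh sources and reliable channels, CGA is within $1+\varepsilon$ of the centralized optimum itself. For Bernoulli arrivals the worst-case ratio is $1+\sqrt2$ with unreliable channels, and lies between $(1+\sqrt5)/2$ and $2$ with reliable ones. The guarantee for CGA is a long-run one and neglects the duration of its single contention minislot.
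\end{abstract}

\section{Introduction}
Sensors, vehicles and controllers exchange packets whose value decays with time. The Age of Information (AoI) \cite{kaul} measures this decay by the time elapsed since the newest received packet was generated. To keep the AoI small, a scheduler should serve each link regularly, serve it soon after a packet arrives, and retry soon after a loss. In a large network no node observes all these events, so links must decide locally when to transmit.

For throughput, local decisions cost nothing. Carrier-Sense Multiple Access (CSMA) based on Glauber dynamics attains the capacity region of every conflict graph \cite{jw,rss,nts}. Sun \emph{et al.} \cite{sun} asked for the AoI counterpart. For a star network with random arrivals and one-packet buffers, they derived the Whittle's index, built a random access scheme on it, and found by simulation that the scheme nearly matches centralized scheduling. They left general networks as an open problem, remarking that the Glauber argument does not carry over to AoI. This paper addresses that problem through three questions.

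1) \emph{What can carrier sensing achieve on an arbitrary conflict graph?} We propose Cyclic Glauber Access (CGA), which runs Glauber dynamics on periodic schedules. It uses one contention minislot per slot and no messages. Its long-run AoI is within $1+\varepsilon$ of the best open-loop schedule, with parameters that depend only on $\varepsilon$, the maximum degree and the worst channel. For always-fresh sources and reliable channels, the best open-loop AoI is the centralized optimum.

2) \emph{Can a local protocol reach the centralized optimum when arrivals or channels are random?} In general it cannot. We construct bounded-degree graphs on which no local protocol is appreciably better than a fixed time-division schedule, while a central scheduler is much better. The bound needs no complexity assumption. It covers index policies, distributed max-weight rules and learned protocols, provided information travels at most a small multiple of $\log N$ hops per slot.

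3) \emph{How much does locality cost in the worst case?} With independent stationary arrivals and i.i.d.\ erasures, the two answers meet at a factor of exactly $3$. With reliable channels they meet at $2$. Hence no local protocol has a better worst-case guarantee than CGA. For AoI deadlines with network-average violation probability $\epsilon$, the worst-case factor is at least $\ln(1/\epsilon)$.

Section \ref{sec_sm} gives the model and the main theorem. Section \ref{sec_cga} presents CGA, and Section \ref{sec_conv} the converse. Section \ref{sec_price} combines them and treats deadlines. Section \ref{sec_con} concludes. The longer proofs are in the appendices.

\subsection{Related Work}
Most work on random access for AoI concerns one collision domain. Examples are index-prioritized access \cite{sun}, age-based thinning \cite{chen}, Fresh-CSMA \cite{fresh}, and recent threshold protocols that converge to collision-free periodic operation \cite{afra,sata}. For networks with spatial structure, \cite{talakd,jones} optimize fixed attempt probabilities.

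Under general interference constraints, Talak \emph{et al.} \cite{talak} showed that a centralized stationary randomized schedule is within a factor $2$ of optimal for always-fresh sources. For one shared channel, Kadota and Modiano \cite{km} obtained a factor $4$ with Bernoulli arrivals, and Zhao and Kadota \cite{zk} treated renewal arrivals. Our upper bounds use the same comparison with a randomized schedule, together with the single-link solution of \cite{sun}. Such comparisons leave open what an \emph{adaptive} distributed protocol can do, which is the subject of our converse.

CGA takes its contention step from Q-CSMA \cite{nts}. Running a Gibbs sampler on several schedules at once appears in virtual multi-channel CSMA \cite{hl}, and updating from the slot one period earlier appears in delayed CSMA \cite{kle}. In CGA the energy is the AoI of a link's pattern, so it depends on the order of the slots. Shah \emph{et al.} \cite{stt} proved that low-delay scheduling is computationally hard, whereas our converse permits unlimited computation.

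The converse builds on the overlap gap method \cite{gs,rv}, in particular on Wein's selection of separated solutions along an interpolation path \cite{wein}. In those works the random graph is the unknown input. Here the graph is known and maximum independent sets can be precomputed, so the obstacle has to be one of \emph{adapting} them. Known-graph models are studied with adversarial inputs in \cite{fhss} and with random inputs in \cite{cdg}. Our graphs are consistency graphs in the sense of \cite{fglss}. Their analysis uses Frieze's combination of a second moment with concentration \cite{frieze}, and a one-sided relaxation of balance as in \cite{an}. We know of no earlier tight AoI converse for all local protocols on conflict graphs.

\section{System Model and Problem Formulation}
\label{sec_sm}
The $N$ links are the vertices of a conflict graph of maximum degree at most $\Delta$. Time is slotted. Let $A_n(t)\in\{0,1\}$, $t\in\mathbb Z$, indicate that link $n$ has a new packet at the start of slot $t$. Each process $A_n$ is stationary. The buffer keeps only the newest packet, whose age is
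\[
a_n(t)=1+t-\max\{t'\le t:A_n(t')=1\}.
\]
We assume $\ell_n\triangleq\E a_n(t)<\infty$. Bernoulli arrivals of rate $\lambda_n$ have $\ell_n=1/\lambda_n$, and an \emph{always-fresh} source has $\lambda_n=1$. The channel states $Z_n(t)$ are i.i.d.\ Bernoulli with mean $p_n>0$. The channel is \emph{reliable} if $p_n=1$. All arrival and channel processes are mutually independent.

\subsection{Status Update Process}
Let $u_n(t)=1$ if link $n$ transmits in slot $t\ge1$, and $u_n(t)=0$ otherwise. Let $\cI(t)$ be the set of transmitting links with no transmitting neighbor. It is an independent set. Link $n$ \emph{delivers} its buffered packet, possibly a duplicate, if $n\in\cI(t)$ and $Z_n(t)=1$. Slot $0$ counts as a delivery for all links.

Let $b_n(t)\ge0$ be the time since the last delivery at or before slot $t$. The post-action AoI, as in \cite{sun}, is
\begin{equation}
\label{age}
h_n(t)=b_n(t)+a_n\big(t-b_n(t)\big).
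\end{equation}
The map $b\mapsto b+a_n(t-b)$ is nondecreasing. Hence $h_n\ge a_n$, and clearly $h_n\ge b_n+1$. With weights normalized so that $\omega_n\ge1$, the cost of a policy $\boldsymbol\pi$ is
\[
J(\boldsymbol\pi)=\limsup_{\tau\to\infty}\frac1{\tau N}\sum_{t=1}^{\tau}\sum_{n=1}^N\omega_n\E h_n(t).
\]

\subsection{Local Protocols and the Main Result}
The \emph{input} $\xi_n(t)$ of link $n$ in slot $t\ge1$ consists of $A_n(t)$, $Z_n(t-1)$ and a fresh private random seed. The common input $\xi_0$ consists of a shared random seed and the whole history up to slot $0$. Every policy may depend arbitrarily on the graph and on all parameters. A \emph{centralized} policy chooses the actions of slot $t$ from $\xi_0$ and all inputs up to slot $t$.

\begin{defi}[Local protocol]
A policy is \emph{$r$-local} if $u_n(t)$ is a function of $\xi_0$ and of the inputs $\xi_{n'}(t')$ with $1\le t'\le t$ and $\operatorname{dist}(n,n')\le r(t-t'+1)$. It is \emph{open-loop} if its actions depend on the shared seed alone.
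\end{defi}

Any protocol that uses carrier sensing and $r-1$ rounds of neighbor messages per slot is $r$-local, whatever the message size. Let $J^*$, $J_r$ and $\Jol$ be the infima of $J$ over centralized, $r$-local and open-loop policies. Then $J^*\le J_r\le\Jol$. By \eqref{age} and stationarity, an open-loop policy satisfies
\begin{equation}
\label{ol}
\E h_n(t)=\ell_n+\E b_n(t).
\end{equation}

\begin{theorem}
\label{thm_main}
Fix $r\ge0$. The supremum of $J_r/J^*$ over all conflict graphs, weights and link parameters in each class is as follows.
\begin{tcolorbox}[title=Worst-Case Price of Locality]
\centering
\begin{tabular}{lcc}
Arrivals & Reliable channels & Arbitrary $p_n\in(0,1]$\\ \hline
Stationary & $2$ & $3$\\
Bernoulli & between $\frac{1+\sqrt5}2$ and $2$ & $1+\sqrt2$\\
Always fresh & $1$ & $2$
\end{tabular}
\end{tcolorbox}
\noindent For every $\varepsilon>0$, CGA meets each upper bound up to a factor $1+\varepsilon$. Each lower bound is met up to $\varepsilon$ by arbitrarily large networks of identical links, with degree at most $\Delta(\varepsilon)$, for all $r\le c_0(\varepsilon)\ln N$, where $c_0(\varepsilon)>0$.
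\end{theorem}

\section{Cyclic Glauber Access}
\label{sec_cga}
\subsection{Index and Protocol}
Each link stores a pattern $v_n\in\{0,1\}^{\mathbb Z_T}$, initially zero. If a pattern $v$ were repeated forever, the time average of $\E b_n$ would be
\[
B_n(v)=\frac1T\sum_{t\in\mathbb Z_T}\sum_{i\ge1}\prod_{l=0}^{i-1}\big(1-p_nv(t-l)\big),\qquad B_n(0)=\infty .
\]
Let $v_n^{j\to0}$ and $v_n^{j\to1}$ denote $v_n$ with position $j$ set to $0$ and to $1$. The \emph{index} of position $j$ is
\[
I_n(j)=\omega_n\big[B_n(v_n^{j\to0})-B_n(v_n^{j\to1})\big]\in(0,\infty].
\]
With a reliable channel and at least one other transmission in the pattern, $I_n(j)=\omega_ng_-g_+/T$. Here $g_-$ and $g_+$ are the distances from $j$ to the previous and to the next transmission.

\begin{tcolorbox}[title={Algorithm 1: CGA at link $n$ in slot $t$, with $j=t\bmod T$}]
\textbf{Contention minislot:} Beep with probability $\eta$.

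If link $n$ beeped, no neighbor beeped, and no neighbor transmitted in slot $t-T$, redraw $v_n(j)$: set it to $1$ with probability $1/(1+e^{-\beta I_n(j)})$ and to $0$ otherwise.

\textbf{Transmission:} If $v_n(j)=1$, send the buffered packet. Otherwise sense the carrier.
\end{tcolorbox}

As in \cite{nts}, a link can detect whether its beep collided, and the duration of the minislot is neglected. CGA is $1$-local. It uses no shared randomness, identifiers or acknowledgments, and link $n$ needs only $T,\beta,\eta,\omega_n,p_n$.

\begin{theorem}
\label{thm_cga}
For every $\varepsilon>0$, $\Delta$ and $p_{\min}>0$ there are $T,\beta,\eta$ such that
\[
J(\mathrm{CGA})\le(1+\varepsilon)\Jol
\]
on every network with maximum degree at most $\Delta$ and all $p_n\ge p_{\min}$.
\end{theorem}
\begin{IEEEproof}
The patterns converge to a Gibbs law whose energy is their weighted AoI. See Appendix \ref{app_cga}.
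\end{IEEEproof}

\subsection{Comparison with the Centralized Optimum}
Given a policy, take a sequence of horizons along which the time averages of $\E h_n(t)$ and of the delivery probability converge. Call the limits $\bar h_n$ and $\mu_n$. The next bound is a relaxed form of the solution of the decoupled model in \cite[Theorem 1]{sun}. Appendix \ref{app_single} verifies it directly.

\begin{lemma}
\label{lm_single}
A link with Bernoulli arrivals of rate $1/\ell$ satisfies, for every real $z\ge\ell$,
\[
\bar h+\tfrac12(z^2-\ell^2+\ell)\mu\ge z+\tfrac12 .
\]
A link with arbitrary arrivals satisfies $\bar h\ge(1+1/\mu)/2$.
\end{lemma}

\begin{prop}
\label{prop_up}
In each class of Theorem \ref{thm_main}, $\Jol/J^*$ is at most the stated upper bound.
\end{prop}
\begin{IEEEproof}
Let $J(\boldsymbol\pi)<\infty$. With reliable channels, run $\boldsymbol\pi$ on a simulated independent copy of the inputs. This policy is open-loop, and its $b_n(t)$ has the same law as under $\boldsymbol\pi$. By \eqref{ol}, its expected AoI is at most $\ell_n-1+\E h_n^{\boldsymbol\pi}(t)$. Since $\ell_n\le\E h_n^{\boldsymbol\pi}(t)$, the ratio is at most $2$. If all $\ell_n=1$, it is $1$.

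For general channels, choose the horizons so that the time-averaged law of $\cI(t)$ also converges, and schedule i.i.d.\ samples of the limit law. Since $Z_n(t)$ is independent of $\cI(t)$, link $n$ now delivers with probability $\mu_n$ in each slot, independently over time. Its average AoI is $\ell_n+z_n-1$, where $z_n=1/\mu_n$.

We have $\ell_n\le\bar h_n$ and, by Lemma \ref{lm_single}, $z_n\le2\bar h_n$. This gives the factor $3$, and the factor $2$ when $\ell_n=1$. For Bernoulli arrivals, the factor is at most $2$ if $z_n\le\ell_n$. Otherwise Lemma \ref{lm_single} with $z=z_n$ gives
\[
\bar h_n\ge\frac{z_n^2+\ell_n^2}{2z_n}\ge\frac{z_n+\ell_n}{1+\sqrt2}.
\]
The last step is equivalent to $\big(z_n-(1+\sqrt2)\ell_n\big)^2\ge0$.
\end{IEEEproof}

\section{Converse for Local Protocols}
\label{sec_conv}
CGA reacts neither to arrivals nor to losses. In this section we show that on some graphs no local protocol can profit from reacting to them.

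\subsection{Flexible but Rigid Conflict Graphs}
We need graphs with two opposite properties. There should be enough large independent sets to serve a random group of links at nearly full rate. Yet it should be impossible to move far among these sets by small changes.

\begin{prop}
\label{prop_graph}
Let $\delta,\theta\le1/4$ be negative powers of two, and let $L=\delta^{-2}$. There are arbitrarily large powers of two $\Gamma$, each with a number $\Delta$, such that the following holds. For all large integers $s$, some graph with maximum degree at most $\Delta$ and $N\in[(1-\delta)\Gamma s,\Gamma s]$ links has these properties.

(P1) \emph{Colorability.} The graph has a proper coloring with $\Gamma$ colors.

(P2) \emph{Flexibility.} Select links independently, each with probability at most $\theta$. The best choice of $\theta\Gamma$ independent sets leaves at most $\delta\theta\Gamma s$ selected links uncovered in expectation.

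(P3) \emph{Rigidity.} Call two independent sets \emph{joined} if they are the ends of a sequence of independent sets in which consecutive sets share at least $\delta s$ links. If $\cI_2,\dots,\cI_L$ are all joined to $\cI_1$, then $|\cI_1\cup\dots\cup\cI_L|\le(1+\delta)s$.
\end{prop}
\begin{IEEEproof}
Each link prescribes values for a few randomly chosen shared binary variables, and links with incompatible prescriptions conflict. See Appendix \ref{app_graph}.
\end{IEEEproof}

\subsection{Local Schedules Are Predictable}
The converse uses \emph{$k$-tick arrivals}. Each link has Bernoulli ticks of rate $\lambda$ and counts them modulo $k$. It generates a packet whenever a tick brings the counter to zero. In steady state the counter is uniform and independent of the past ticks. Hence $a_n(t)$ is a sum of independent geometric variables whose number is uniform on $\{1,\dots,k\}$, and $\ell=(k+1)/(2\lambda)$. The case $k=1$ gives Bernoulli arrivals, and large $k$ gives periodic arrivals with small jitter.

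We let $\xi_n(t)$ contain the tick instead of $A_n(t)$, and we put the initial counters in $\xi_0$. This only enlarges the class of local protocols, and it makes all inputs independent. Let $\cH_t$ be the $\sigma$-field generated by $\xi_0$ and all inputs up to slot $t$.

We use McDiarmid's inequality \cite{mcd}: if a function $f$ of $n_0$ independent variables changes by at most $d$ when one of them changes, then $\Pr\{f\le\E f-y\}\le\exp(-2y^2/(n_0d^2))$ for $y\ge0$.

\begin{lemma}[Predictability]
\label{lm_pred}
Fix $\delta,\theta,\Gamma,\Delta$ as in Proposition \ref{prop_graph} and an integer $W\ge1$. Take one of its graphs with $N$ large enough, give the links $k$-tick arrivals, and assume $(\Delta+1)^{rW+1}\le N^{1/4}$. For every $r$-local protocol and every $t\ge W$, there is an $\cH_{t-W}$-measurable set of links $S(t)$ with
\[
|S(t)|\le(1+4\delta)s,\qquad \E|\cI(t)\setminus S(t)|\le3\delta s .
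\]
\end{lemma}
\begin{IEEEproof}
Condition on $\cH_{t-W}$ throughout, and let $\nu_n=\Pr\{n\in\cI(t)\}$. If $\sum_n\nu_n\le3\delta s$, take $S(t)=\emptyset$. Assume now that $\sum_n\nu_n>3\delta s$.

The set $\cI(t)$ is a function of $N$ independent blocks, the $n$-th being the inputs of link $n$ in $(t-W,t]$. A block affects membership in $\cI(t)$ only within distance $rW+1$, hence for at most $N^{1/4}$ links. Since $s\ge N/\Gamma$, McDiarmid's inequality gives
\begin{equation}
\label{conc}
\Pr\{|\cI(t)|<2\delta s\}\le\exp\big(-2\delta^2\sqrt N/\Gamma^2\big).
\end{equation}

Draw $L$ independent copies of the vector of blocks, with outputs $\cI_1,\dots,\cI_L$. Turn the first copy into each of the others by replacing one block at a time. Every intermediate vector has the original law. By \eqref{conc} and a union bound over at most $LN$ vectors, all their outputs have at least $2\delta s$ links with probability $1-o(1)$. In that event consecutive outputs share at least $2\delta s-N^{1/4}\ge\delta s$ links, so (P3) applies. Therefore
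\[
\sum_n\big[1-(1-\nu_n)^L\big]=\E|\cI_1\cup\dots\cup\cI_L|\le(1+\delta)s+o(N)\le(1+2\delta)s .
\]
The $o(N)$ term is uniform in the protocol, the slot and the history.

The function $1-(1-\nu)^L$ is concave and increasing. It vanishes at $0$ and is at least $1-e^{-1/\delta}\ge1-\delta$ at $\nu=\delta$. Thus
\[
\sum_n\min\{1,\nu_n/\delta\}\le\frac{1+2\delta}{1-\delta}\,s\le(1+4\delta)s .
\]
The set $S(t)=\{n:\nu_n>\delta\}$ satisfies both claims.
\end{IEEEproof}

Thus nearly all collision-free transmissions come from a set fixed $W$ slots earlier, and this set is hardly larger than an average color class. The delay $W$ may be any constant, including one far above the AoI.

\subsection{Separation from Centralized Scheduling}
Let all links be identical, with unit weights and success probability $p$. Time-Division Multiple Access (TDMA) serves the $\Gamma$ color classes in turn. By \eqref{ol}, its cost is
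\[
\Jtd=\ell+\frac{2-p}{2p}\,\Gamma-\frac12 .
\]

\begin{theorem}
\label{thm_conv}
Fix $p\in(0,1]$, $\varepsilon>0$ and one of the following cases.

(A) A number $c\in[0,1]$ is given, and $\rho=\dfrac{2-p+2c}{1+c^2}$. Arrivals are Bernoulli, and always fresh if $c=0$.

(B) An integer $k\ge1$ is given, and $\rho=1+\dfrac{(2-p)k}{k+1}$. Arrivals are $k$-tick.

Then there are $\Gamma,\Delta,\lambda$ and $c_0>0$, and arbitrarily large $\Gamma$-colorable networks of identical links with maximum degree at most $\Delta$, such that for all $r\le c_0\ln N$,
\begin{tcolorbox}[title=Separation of Local and Centralized Scheduling]
\[
J_r\ge(1-\varepsilon)\Jtd,\qquad J^*\le(1+\varepsilon)\frac{\Jtd}{\rho}.
\]
\end{tcolorbox}
\end{theorem}
\begin{IEEEproof}
The first bound comes from Lemma \ref{lm_pred}. For the second, the links issue requests independently, and the scheduler serves them using (P2). See Appendix \ref{app_conv}.
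\end{IEEEproof}

\begin{remark}
The proof of Lemma \ref{lm_pred} conditions on all of $\cH_{t-W}$. Theorem \ref{thm_conv} therefore remains true if a controller also broadcasts the entire network history, with a sufficiently large delay that does not depend on $N$. $\hfill\square$
\end{remark}

\section{Price of Locality and Reliable Deadlines}
\label{sec_price}
\begin{IEEEproof}[Proof of Theorem \ref{thm_main}]
The upper bounds follow from $J_r\le\Jol$ and Proposition \ref{prop_up}, and Theorem \ref{thm_cga} transfers them to CGA. The lower bound $1$ is trivial. The others follow from Theorem \ref{thm_conv}.

In case (B), $\rho\to3-p$ as $k\to\infty$. This gives $2$ for $p=1$ and $3$ as $p\to0$. In case (A) with $p\to0$, the choice $c=0$ gives $2$, and $c=\sqrt2-1$ gives $1+\sqrt2$. For $p=1$, the choice $c=(\sqrt5-1)/2$ gives $(1+\sqrt5)/2$.
\end{IEEEproof}

\begin{remark}
In the worst Bernoulli instances, the mean interarrival time is comparable to the TDMA period. This is the network analogue of the joint-asymptotic regime that \cite{sun} identified as the most difficult one. $\hfill\square$
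\end{remark}

Reliable deadlines were the other objective of \cite{sun}. Say that a policy \emph{meets deadline $H$ at level $\epsilon$} if
\[
\limsup_{\tau\to\infty}\frac1{\tau N}\sum_{t\le\tau}\sum_n\Pr\{h_n(t)>H\}\le\epsilon .
\]
For this objective no constant bounds the price of locality.

\begin{coro}
\label{coro_dl}
For every $\epsilon\in(0,1)$ and every $r$, there are a network with always-fresh sources and unreliable channels and a number $H$ with the following property. A centralized policy meets deadline $H$ at level $\epsilon$, but no $r$-local protocol meets deadline $H\ln(1/\epsilon)$ at that level.
\end{coro}
\begin{IEEEproof}
See Appendix \ref{app_dl}.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec_con}
Glauber dynamics extends from throughput to AoI once it is run on periodic schedules. It approaches the centralized optimum on every conflict graph when sources are always fresh and channels are reliable. With stationary arrivals and erasures it loses a factor of up to $3$, and in the worst case so does every local protocol.

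Three questions remain open. First, we have not determined the constant for Bernoulli arrivals on reliable channels, which lies in $[(1+\sqrt5)/2,2]$. Second, our hard graphs come from a random construction, and the converse says nothing about geometric conflict graphs. Third, Theorem \ref{thm_cga} gives no bound on the convergence time of CGA, which may be very long.

\appendices
\section{Proof for Theorem \ref{thm_cga}}
\label{app_cga}
\emph{Stationary law.} Let $T\ge\Delta+2$ and $0<\eta<1$. Call a configuration $v=(v_n)$ feasible if no two neighbors use the same position. CGA preserves feasibility. Let $\Omega$ be the set of feasible configurations with all $v_n\ne0$. The index of a link's only position is infinite, so $\Omega$ is closed. On $\Omega$ define
\[
\mathsf G(v)\propto e^{-\beta U(v)},\qquad U(v)=\sum_n\omega_nB_n(v_n).
\]
The links that beep without collision form an independent set, drawn independently of $v$. Under $\mathsf G$, their bits at position $j$ are conditionally independent given all other bits. Each has exactly the conditional law used by Algorithm 1. So every slot preserves $\mathsf G$.

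Observe the chain every $T$ slots. It stays put with positive probability. It also makes, with positive probability, any single-bit change that keeps feasibility and does not empty a pattern. From any feasible configuration, such changes lead to one with exactly one position per link, that is, to a proper $T$-coloring.

Any proper $T$-coloring leads to any other. To give link $n$ its target color, first recolor the neighbors that hold this color, which is possible since $T\ge\Delta+2$. None of them already holds its own target color, so no earlier progress is lost. A recoloring is an addition followed by a deletion. Changes inside $\Omega$ are reversible. Thus $\Omega$ is the unique closed class, and it is aperiodic.

\emph{Age under CGA.} The chain is finite, so it can be coupled to agree with its stationary version after a time with a geometric tail. The two versions of $b_n$ agree from the next delivery on. Since $b_n(t)\le t$, the slots before that delivery have finite expected total cost. It suffices to study the stationary version, in which
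\[
\E b_n(t)=\sum_{i\ge1}\E\prod_{l=0}^{i-1}\big(1-p_nu_n(t-l)\big).
\]
If link $n$ did not beep in the last $i$ slots, its actions in them agree with its current pattern. It did beep with probability at most $\eta i$. In any case the product is at most $(1-p_n)^{\lfloor i/T\rfloor}$, because every $T$ consecutive slots contain a transmission. Since $\sum_ii(1-p_n)^{\lfloor i/T\rfloor}\le T^2/p_n^2$, the average of $\E b_n(t)$ over a period is at most $\E_{\mathsf G}B_n+\eta T^2/p_n^2$.

The entropy of $\mathsf G$ is at most $NT\ln2$, so $\E_{\mathsf G}U\le\min_\Omega U+NT\ln2/\beta$. The actions of CGA are independent of arrivals and channels, so \eqref{ol} applies. Using $1\le\frac1N\sum_n\omega_n\le\Jol$, we obtain
\begin{equation}
\label{cga1}
J(\mathrm{CGA})\le\min_{v\in\Omega}\frac1N\sum_n\omega_n\big(\ell_n+B_n(v_n)\big)+\Big(\frac{T\ln2}\beta+\frac{\eta T^2}{p_{\min}^2}\Big)\Jol .
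\end{equation}

\emph{A good periodic schedule.} Consider a deterministic sequence of $W$ independent sets. Let $b_n^W(t)$, $1\le t\le W$, be the time since the last delivery, counting slot $0$ as a delivery. Put $B_n^W=\frac1W\sum_t\E b_n^W(t)$. Cut any open-loop schedule into windows of length $W$. Resetting $b_n$ at the window boundaries only lowers it, and there are finitely many possible windows. Hence some window satisfies
\begin{equation}
\label{cga2}
\frac1N\sum_n\omega_n(\ell_n+B_n^W)\le\Jol .
\end{equation}

Append to this window $R=\lceil W^{1/4}\rceil$ rounds of a proper $(\Delta+1)$-coloring, which take $Q=R(\Delta+1)$ slots. Let $T=W+Q$, and repeat the resulting configuration $v\in\Omega$ periodically. Let $b_0$ be the value of $b_n$ at the end of a period. For $W$ large in terms of $\Delta$ and $p_{\min}$,
\[
\E b_0\le Q+T\sum_{i\ge1}(1-p_{\min})^{Ri}\le2Q .
\]
In the next window, let $X_1\le W$ be the number of slots before the first delivery, and let $X_2=b_n^W(W)$. Both satisfy $X_i^2/2\le\sum_tb_n^W(t)$. Hence $\E X_i\le\sqrt{2WB_n^W}\le\sqrt W(1+B_n^W)$.

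The sum of $b_n$ over the period is at most $\sum_tb_n^W(t)+b_0X_1+Q(b_0+X_2+Q)$, and $b_0$ is independent of $X_1$. Therefore
\[
B_n(v_n)\le B_n^W+\Big(\frac{3Q}{\sqrt W}+\frac{3Q^2}W\Big)(1+B_n^W).
\]
Choose $W$ so that $3Q/\sqrt W+3Q^2/W\le\varepsilon/3$. As $\ell_n\ge1$, \eqref{cga2} bounds the minimum in \eqref{cga1} by $(1+\varepsilon/3)\Jol$. Taking $\beta=3T/\varepsilon$ and $\eta=\min\{1/2,\varepsilon p_{\min}^2/(3T^2)\}$ completes the proof.

\section{Proof for Lemma \ref{lm_single}}
\label{app_single}
Put $\lambda=1/\ell$, $D=z+\frac12-\ell$, and $m=\frac12(z^2-\ell^2+\ell)=\ell D+\frac12(D-\frac12)^2$. Define $g(1)=0$ and $g(h+1)=g(h)+\ell+(D-h)^+$. Since $\sum_{i\ge1}(D-i)^+\le\frac12(D-\frac12)^2$,
\begin{equation}
\label{gm}
\lambda\big(g(h+1)-m\big)\le h-D .
\end{equation}
Let $\Phi(a,h)=\min\{g(h),g(a)+m\}$. We claim that for $1\le a\le h$,
\begin{equation}
\label{bell}
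h+(1-\lambda)\Phi(a+1,h+1)+\lambda\Phi(1,h+1)\ge\ell+D+\Phi(a,h).
\end{equation}
If $g(h+1)\le g(a+1)+m$, the left side is $h+g(h+1)-\lambda(g(h+1)-m)^+$. By \eqref{gm}, this is at least $h+g(h+1)-(h-D)^+=\ell+D+g(h)$. Otherwise the left side is $h+m+(1-\lambda)g(a+1)$, and \eqref{gm} gives $\lambda g(a+1)\le h-D$. So it is at least $\ell+D+g(a)+m$. This proves \eqref{bell}.

A delivery changes the state from $(a,h)$ to $(a,a)$, which lowers $\Phi$ by at most $m$. With $\Phi_t=\Phi(a(t),h(t))$, we get
\[
\E h(t)+m\Pr\{\text{delivery in slot }t+1\}\ge z+\tfrac12+\E\Phi_t-\E\Phi_{t+1}.
\]
The means $\E\Phi_t\le m+\E g(a(t))$ are bounded, so averaging over $t$ proves the first claim.

For $\ell=1$ the argument holds pathwise for any delivery sequence, with $b+1$ in place of $h$. Since $h\ge b+1$, taking $z=1/\mu$ proves the second claim. If $\mu=0$, let $z\to\infty$.

\section{Proof for Proposition \ref{prop_graph}}
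\label{app_graph}
Let $\mathsf H$ be the binary entropy function, and let $\delta_1=\delta/40$. Choose $\zeta>0$ so that $\kappa=2L\zeta<1/2$ and $L\mathsf H(\kappa)\le\delta/2$. Choose $\gamma$, the reciprocal of an integer, so that $\gamma\le\zeta/(2L^2)$ and $\mathsf H(\gamma)\le\delta_1/2$. Let $K\ge1/\theta$ be any sufficiently large multiple of $1/\gamma$, and set
\[
\Gamma=2^{(1-\gamma)K},\qquad M=\gamma Ks .
\]
Asymptotics refer to $s\to\infty$ with $K$ fixed.

There are $M$ binary variables. Each of $\Gamma s$ links independently picks a uniform set of $K$ variables and prescribes uniform values for them. Two links conflict if they prescribe opposite values for some variable. For $x\in\{\pm1\}^M$, let $\sat(x)$ be the set of links whose prescriptions agree with $x$. A set of links is independent if and only if it lies in some $\sat(x)$.

A link lies in $\sat(x)$ with probability $2^{-K}$. If $x$ and $y$ have Hamming distance $dM$, then
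\begin{equation}
\label{both}
\Pr\{n\in\sat(x)\cap\sat(y)\}\le2^{-K}(1-d)^K .
\end{equation}

\subsection{Rigidity}
\begin{lemma}
\label{lm_gap}
With probability $1-o(1)$, both of the following hold.

(a) If $x,y$ have distance at least $\zeta M$, then $|\sat(x)\cap\sat(y)|<s/L^2$.

(b) If $x_1,\dots,x_L$ lie within distance $\kappa M$ of $x_1$, then $|\bigcup_i\sat(x_i)|\le(1+\delta)s$.
\end{lemma}
\begin{IEEEproof}
A binomial variable $X$ satisfies $\Pr\{X\ge y\}\le(e\E X/y)^y$. In (a) the mean is at most $s2^{-\gamma K}e^{-\zeta K}$ by \eqref{both}. For large $K$, a given pair fails with probability at most $e^{-\zeta Ks/L^2}\le e^{-2M}$. There are at most $4^M$ pairs.

In (b) the mean is at most $Ls2^{-\gamma K}$, so a given tuple fails with probability at most $(eL2^{-\gamma K})^{(1+\delta)s}$. There are at most $2^{M(1+L\mathsf H(\kappa))}\le2^{\gamma Ks(1+\delta/2)}$ tuples. For large $K$ the product tends to zero.
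\end{IEEEproof}

Assume (a) and (b). For each independent set $\cI$, fix an assignment $x(\cI)$ with $\cI\subseteq\sat(x(\cI))$. Consider a sequence as in (P3) that starts at $\cI_1$. By (a), the assignments of consecutive sets have distance less than $\zeta M$.

Suppose that one of these assignments is farther than $\kappa M$ from $x(\cI_1)$. For $0\le i<L$, let $y_i$ be the first one at distance at least $2i\zeta M$ from $y_0=x(\cI_1)$. Its distance from $y_0$ is less than $(2i+1)\zeta M$. So the $y_i$ lie within $\kappa M$ of $y_0$ and have pairwise distances above $\zeta M$. Each has $|\sat(y_i)|\ge\delta s$. By (a),
\[
\Big|\bigcup_i\sat(y_i)\Big|\ge L\delta s-\binom L2\frac s{L^2}\ge\frac s\delta-\frac s2>(1+\delta)s,
\]
which contradicts (b). Hence every set joined to $\cI_1$ has its assignment within $\kappa M$ of $x(\cI_1)$. Applying (b) once more gives (P3).

\subsection{Covering}
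\begin{lemma}
\label{lm_cover}
Let $q\in\{\theta\Gamma,\Gamma\}$, and let $s$ be large. Among $n_0$ independent random links, the best $q$ independent sets leave at most $(n_0-qs)^++3\delta_1qs$ links uncovered in expectation.
\end{lemma}
\begin{IEEEproof}
Let $s'=\lfloor(1-\delta_1)s\rfloor$. Adding a link raises the minimum uncovered number by zero or one. So it suffices to bound its mean by $\delta_1qs$ when $n_0=qs'$.

Write $R(x,y)=\langle x,y\rangle/M$. Let $\mathcal X$ be the set of tuples $X=(x^1,\dots,x^q)$ with $|R(x^i,x^j)|\le1/q$ for $i\ne j$. For large $s$, it contains at least half of all tuples. Let $X$ be uniform on $\mathcal X$. Independently, let $\chi$ be a uniform labeling of the links by $\{1,\dots,q\}$ that uses each label $s'$ times. Define the following function of the links:
\[
\Lambda=\E_{X,\chi}\prod_{n=1}^{qs'}2^K\mathds 1\{n\in\sat(x^{\chi(n)})\}.
\]
Then $\E\Lambda=1$, and $\Lambda>0$ implies that $q$ independent sets cover all the links. Let $((y^1,\dots,y^q),\chi')$ be an independent copy of $(X,\chi)$. By \eqref{both},
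\[
\E\Lambda^2\le\E\prod_n\big(1+R(x^{\chi(n)},y^{\chi'(n)})\big)^K .
\]

Replace $(y^1,\dots,y^q)$ by an unrestricted uniform tuple, at the cost of a factor $2$. Replace $\chi$ by i.i.d.\ uniform labels, at the cost of a factor $(qs'+1)^q$. This is valid because the balanced count vector is the most likely of at most that many count vectors. Keep $\chi'$ balanced. The expectation now factorizes:
\begin{equation}
\label{sm}
\E\Lambda^2\le2(qs'+1)^q\,\E_X\Big[\big(\E_y[f_X(y)^{s'}]\big)^q\Big],\qquad f_X(y)=\frac1q\sum_{i=1}^q\big(1+R(x^i,y)\big)^K,
\end{equation}
where $y$ is uniform on $\{\pm1\}^M$.

The Gram matrix of the vectors $x^i/\sqrt M$ has norm at most $2$, so $\sum_iR(x^i,y)^2\le2$. Hence at most $2K^4$ indices have $R(x^i,y)>K^{-2}$. Let $dM$ be the distance from $y$ to the nearest $x^i$. Since $q\ge\Gamma/K$,
\[
f_X(y)\le e^{1/K}+2K^52^{\gamma K}(1-d)^K .
\]
If $d\ge\gamma$, this is at most $e^{1/K}+2K^5(2/e)^{\gamma K}\le e^{\delta_1^2}$ for large $K$.

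The event $d<\gamma$ has probability at most $q2^{-M(1-\mathsf H(\gamma))}$, and always $f_X\le3K^52^{\gamma K}$. For large $K$ and then large $s$, its contribution to $\E_y[f_X^{s'}]$ is at most
\[
q\,2^{-\gamma Ks(1-\delta_1/2)}\big(3K^52^{\gamma K}\big)^{(1-\delta_1)s}\le q\big(3K^52^{-\gamma K\delta_1/2}\big)^s\le1 .
\]
So $\E_y[f_X^{s'}]\le2e^{\delta_1^2s'}$. By \eqref{sm} and the Cauchy--Schwarz inequality,
\[
\Pr\{\Lambda>0\}\ge1/\E\Lambda^2\ge\exp\big(-\delta_1^2qs'-o(s)\big).
\]
Let $U$ be the minimum uncovered number. Changing one link changes $U$ by at most one, so McDiarmid's inequality gives $\Pr\{U=0\}\le\exp(-2(\E U)^2/(qs'))$. Comparing the two bounds yields $\E U\le\delta_1qs$ for large $s$.
\end{IEEEproof}

\subsection{Selecting the Graph}
We bound three expectations over the random graph.
\begin{itemize}
\item By Lemma \ref{lm_cover}, the best $\Gamma$ independent sets miss at most $3\delta_1\Gamma s$ links on average.
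\item With selection probability $\theta$, the quantity in (P2) has mean at most $\sqrt{\theta\Gamma s}+3\delta_1\theta\Gamma s\le4\delta_1\theta\Gamma s$.
\item A link has expected degree at most $\Gamma sK^2/M=\Gamma K/\gamma$. With $\Delta=\Gamma K/(\gamma\delta_1)$, on average at most $\delta_1\Gamma s$ links have degree above $\Delta$.
\end{itemize}
By Markov's inequality, these quantities exceed $\delta\Gamma s/2$, $\delta\theta\Gamma s$ and $\delta\Gamma s/2$ with probabilities at most $0.15$, $0.1$ and $0.05$. Fix a graph for which none of this happens and both parts of Lemma \ref{lm_gap} hold.

Delete the missed links and the links of degree above $\Delta$. This gives the bounds on size and degree, and (P1). Properties (P2) and (P3) survive deletion, and (P2) is monotone in the selection probabilities.

\section{Proof for Theorem \ref{thm_conv}}
\label{app_conv}
The constant $C$ and the constants in $O(\cdot)$ depend only on $p$, $c$ and $k$, with $k=1$ in case (A). We choose a small $\theta$ and a large integer $w$, then a small $\delta$, then a large $\Gamma\ge\theta^{-2}$, and finally a large $s$. The graph is given by Proposition \ref{prop_graph}.

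Let $F=\theta\Gamma+\theta^2\Gamma$. In case (A), take $\lambda=p\theta/(cF)$, or $\lambda=1$ if $c=0$. In case (B), take $\lambda=kp\theta/F$. Then $\lambda\ge1/(C\Gamma)$ and $\E a_n(t)^2\le C\Gamma^2$. Also $\Jtd\ge\Gamma/2$, and
\begin{equation}
\label{target}
\frac{\Jtd}\rho=O(\theta\Gamma)+\begin{cases}(1+c^2)\Gamma/(2p)&\text{in case (A)},\\ \ell&\text{in case (B)}.\end{cases}
\end{equation}

\subsection{Local Protocols}
Let $V=w\Gamma$, $W=3V$ and $c_0=1/(8W\ln(\Delta+1))$. For $r\le c_0\ln N$ and large $N$, Lemma \ref{lm_pred} applies. Fix $t\ge2W$. The sets $S(t')$, $t-V<t'\le t$, are all $\cH_{t-W}$-measurable.

Let $\tilde b_n$ be the least $i\in[0,V)$ with $n\in S(t-i)$ and $Z_n(t-i)=1$. Set $\tilde b_n=V$ if there is none. Let $E_n$ be the event that $n\notin\cI(t')\setminus S(t')$ for all $t'\in(t-V,t]$. On $E_n$ we have $b_n(t)\ge\tilde b_n$. Moreover,
\begin{equation}
\label{bad}
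\frac1N\sum_n\Pr\{E_n^c\}\le\frac{3\delta sV}N\le4\delta w .
\end{equation}

\emph{Time since delivery.} Let $\phi$ be the piecewise linear interpolation of $j\mapsto(1-p)^j$, $j=0,1,\dots$, with $\phi(0)=1$. It is convex and nonincreasing, and $\int_0^\infty\phi=(2-p)/(2p)$. For $1\le i\le V$, let $m_n(i)$ count the slots $t'\in(t-i,t]$ with $n\in S(t')$. The channel states in these slots are independent of $\cH_{t-W}$, so $\Pr\{\tilde b_n\ge i\}=\E\phi(m_n(i))$. Also,
\[
\frac1N\sum_nm_n(i)\le\frac{(1+4\delta)si}N\le\frac{(1+7\delta)i}\Gamma .
\]
Jensen's inequality gives
\begin{equation}
\label{tail}
\frac1N\sum_n\Pr\{\tilde b_n\ge i\}\ge\phi\big((1+7\delta)i/\Gamma\big).
\end{equation}
Summing over $i\le V$, we obtain
\begin{equation}
\label{meanb}
\frac1N\sum_n\E\tilde b_n\ge\frac\Gamma{1+7\delta}\int_0^w\phi-1\ge\frac{2-p}{2p}\Gamma-C\Gamma\Big(\delta+\frac1w\Big)-1 .
\end{equation}

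\emph{Age of the delivered packet.} For $t-V\le t'\le t$, the variable $\min\{a_n(t'),V\}$ is a function of the counter at slot $t-2V$ and of the later ticks. If $k=1$, its law given $\cH_{t-W}$ is the stationary one.

If $k>1$, that counter is a known value plus a $\mathrm{Bin}(V,\lambda)$ variable modulo $k$. Its nontrivial Fourier coefficients have modulus at most $\exp(-\lambda(1-\lambda)V(1-\cos\frac{2\pi}k))$, where $\lambda\le1/2$ for large $\Gamma$. So its conditional law is within $Ce^{-w/C}$ of uniform in total variation.

Also $\E(a_n-V)^+\le\E a_n^2/V\le C\Gamma/w$. In all cases, therefore,
\[
\E\big[\min\{a_n(t'),V\}\mid\cH_{t-W}\big]\ge\ell-C\Gamma/w .
\]
Given $\cH_{t-W}$, the variable $\tilde b_n$ depends only on channel states and is independent of the ticks. So the same bound holds with $t'=t-\tilde b_n$.

On $E_n$, \eqref{age} gives $h_n(t)\ge\tilde b_n+\min\{a_n(t-\tilde b_n),V\}$, and the right side never exceeds $2V$. With \eqref{bad} and \eqref{meanb},
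\[
\frac1N\sum_n\E h_n(t)\ge\Jtd-C\Gamma\Big(\frac1w+\delta w^2\Big)-1\ge(1-\varepsilon)\Jtd
\]
by the order in which the constants were chosen. This holds for all $t\ge2W$, which proves the first bound.

\subsection{The Centralized Scheduler}
Divide time into frames of $F$ slots. The last $\theta^2\Gamma$ slots of successive frames run cyclically through the $\Gamma$ color classes. Each link gets one such backup slot at least every $2\Gamma/\theta$ slots. These slots are open-loop, and extra deliveries only lower the AoI. Hence
\begin{equation}
\label{second}
\E h_n(t)^2\le C\Gamma^2/\theta^2\quad\text{for all }n,t .
\end{equation}

In each frame, each link has a \emph{coin} that succeeds with probability $p$. The link may issue a \emph{request} at the start of the frame, by a rule that uses only its own earlier arrivals and coins. The scheduler covers as many requesting links as possible by $\theta\Gamma$ disjoint independent sets, and serves these sets in the first $\theta\Gamma$ slots.

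The coin of a served link is its channel state in its assigned slot. The scheduler simulates all other coins. A request is called \emph{successful} if its coin succeeds, whether or not it was served. The coins are then i.i.d.\ and independent of the arrivals, so the request processes of different links are independent. We run them in steady state, simulating their history before slot $1$.

For frame $j$, let $i$ be the latest frame that contains an arrival and is followed by a successful request in some frame strictly between $i$ and $j$. Put $Y(j)=j-i+1$. If that request was served, the AoI is at most $FY(j)$ throughout frame $j$.

\emph{Rule for case (A).} This is a frame version of the threshold policy of \cite{sun}, with retries. After a successful request, sleep for $\lceil(1-c)/(p\theta)\rceil$ frames. Then wait until the end of the first frame that contains an arrival. Then request in every frame until a coin succeeds.

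A frame contains an arrival with probability $\alpha=1-(1-\lambda)^F$, and $c/(p\theta)\le1/\alpha\le c/(p\theta)+1$. The cycle lengths $X$ are i.i.d., with
\[
\frac1{p\theta}\le\E X\le\frac1{p\theta}+C,\qquad\operatorname{Var}X\le\frac1{\alpha^2}+\frac1{p^2}.
\]
So the request probability is $(1/p)/\E X\le\theta$.

The variable $Y(j)-1$ is at most the number of frames since the last success before $j$, plus the number of requests in the cycle ending with that success. By renewal theory,
\[
\E Y\le\frac{\E[X(X+1)]}{2\E X}+\frac1p+1\le\frac{1+c^2}{2p\theta}+C .
\]

\emph{Rule for case (B).} Request in frame $j$ if some frame $i<j$ contains an arrival and the coins of frames $i+1,\dots,j-1$ all failed. A frame contains an arrival with probability at most $F\lambda/k=p\theta$. So the request probability is at most $p\theta\sum_{l\ge0}(1-p)^l=\theta$.

Let $i'$ be the last frame before $j$ with a successful coin, and let $i$ be the last frame before $i'$ with an arrival. The first successful coin after frame $i$ belongs to a request. Hence $Y(j)\le(j-i')+(i'-i)+1$. Here $\E(j-i')=1/p$, and $F(i'-i-1)$ is at most the value of $a_n$ at the end of frame $i'-1$. Since $i'$ is independent of the arrivals, $F\E Y\le\ell+F(2+1/p)$.

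In both cases $\E Y\le C/\theta$, and \eqref{target} gives $F\E Y\le\Jtd/\rho+C\theta\Gamma$.

\emph{Unserved requests.} Let $y_0=\lceil1/(\theta\sqrt\delta)\rceil$ and $j>y_0$. Call a link \emph{on track} in frame $j$ if $Y(j)\le y_0$ and all its requests in the preceding $y_0$ frames were served. Its AoI in frame $j$ is then at most $FY(j)$. By Markov's inequality and (P2), the expected fraction of links that are not on track is at most
\begin{equation}
\label{off}
\frac{\E Y}{y_0}+\frac{y_0\,\delta\theta\Gamma s}N\le C\sqrt\delta .
\end{equation}
By \eqref{second}, \eqref{off} and the Cauchy--Schwarz inequality,
\[
J^*\le\frac{\Jtd}\rho+C\Gamma\Big(\theta+\frac{\delta^{1/4}}\theta\Big)\le(1+\varepsilon)\frac{\Jtd}\rho ,
\]
because $\delta$ is chosen after $\theta$. This proves the second bound.

\section{Proof of Corollary \ref{coro_dl}}
\label{app_dl}
Use the networks of Appendix \ref{app_conv} in case (A) with $c=0$. Let $H=(1-\epsilon/2)\Gamma/p$. Fix $p$ so small that
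\[
\epsilon'\triangleq(1-p)^{(1-\epsilon/2)\ln(1/\epsilon)/p}>\epsilon .
\]
This is possible because $\epsilon'\to\epsilon^{1-\epsilon/2}$ as $p\to0$.

As $\theta\to0$, the scaled cycle length $p\theta X$ tends to $1$ in $L^2$. So $p\theta$ times the number of frames since the last success tends in law to the uniform distribution on $[0,1]$. The bound on $Y$ then gives $\limsup_{\theta\to0}\Pr\{FY>H\}\le\epsilon/2$. By \eqref{off}, the centralized scheduler meets deadline $H$ at level $\epsilon$ when $\theta$ and $\delta$ are small.

Let $i=\lceil H\ln(1/\epsilon)\rceil$, and take $w\ge1+\ln(1/\epsilon)/p$, so that $i\le V$. We have $h_n=b_n+1$ and $\phi(y)\ge(1-p)^y$. By \eqref{bad} and \eqref{tail}, for large $N$ every $r$-local protocol satisfies, for all $t\ge2W$,
\[
\frac1N\sum_n\Pr\{h_n(t)>H\ln(1/\epsilon)\}\ge(1-p)^{(1+7\delta)i/\Gamma}-4\delta w .
\]
The right side tends to $\epsilon'>\epsilon$ as $\delta\to0$ and $\Gamma\to\infty$.

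\end{document}
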